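# Self-triggered Min-max DMPC: A Short Proof of Practical Stability and a Corrected Feasibility Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the self-triggered min-max distributed model predictive control (DMPC) scheme of Wei, Zhang and Shi for asynchronous multi-agent systems with delays. Their main theorem asserts recursive feasibility and input-to-state practical stability (ISpS) at triggering instants. We prove the stability assertion with one telescoping sum, under the original assumptions and for as long as the local problems are feasible. The proof uses the consistency constraint and no property of the cost. It also shows that, from time $N$ on, the state at triggering instants has norm at most $N\Delta$, where $N$ is the horizon and $\Delta$ is the consistency radius. The feasibility assertion is false as stated, as we show with a linear example. We prove it under a corrected lower bound on $\Delta$. This bound involves a sensitivity constant of the optimized feedback laws, which is finite whenever the state constraint set is compact.

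## I. Introduction

In a multi-agent system (MAS) under DMPC, each agent plans with predictions received from its neighbors. These predictions are out of date when communication is aperiodic and delayed. A common remedy is to require each new prediction to stay near one already announced. Such constraints appear in the work of Dunbar and Murray [2]. Farina and Scattolini [3] impose them around fixed reference trajectories, and Wiltz, Chen and Dimarogonas [4] allow the references to be updated.

Uncertainty is a second difficulty. Min-max MPC addresses it by optimizing feedback laws against the worst case [5]. Its practical stability is usually proved by taking the optimal cost as a Lyapunov function [6]–[8], and this argument was extended to self-triggered control in [9].

Wei, Zhang and Shi [1] combine the two techniques. Their Theorem 1 has two parts: 1) recursive feasibility, under a lower bound on $\Delta$; and 2) ISpS at triggering instants. The only proof known to us is the original one. It uses four lemmas, upper and lower bounds on the optimal cost, and separate estimates for two delay cases.

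This paper makes three contributions.

- Part 2) is proved in full, for every $\Delta$ and for as long as the closed loop is defined. The predicted state for a given time starts at zero and is revised at most $N$ times, each time by at most $\Delta$. This observation replaces the whole Lyapunov analysis.
- Part 1) is shown to be false, so we cannot prove it as stated. The proof of [1, Lemma 2] applies the same input at two different states, although that input comes from a feedback law.
- Part 1) is proved for the unchanged algorithm under a corrected bound on $\Delta$, given a bound on the sensitivity of the feedback laws (Assumption 4). Remark 3 identifies cases in which the original condition suffices.

Our feasibility argument uses the standard shifted candidate [5], [6] and a Lipschitz recursion like that of [1, Lemma 2]. The need to keep the old prediction close to the new reference is explicit in [4]. The principle that constraints can yield stability without optimality is also old; see, e.g., [10]. We have not seen the telescoping argument used for this scheme.

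Sections II and III describe the setting and the scheme. Section IV contains the proofs, Section V gives the counterexamples, and Section VI concludes.

We write $\|x\|$ for the Euclidean norm, $\|x\|_P=\sqrt{x^{\mathrm T}Px}$, and $\underline\lambda(P)$ for the smallest eigenvalue of $P$. All times are integers. Statements cited from [1] refer to its arXiv version.

## II. Preliminaries and Problem Formulation

### A. Preliminaries

The agents are dynamically decoupled, so we fix one agent and omit its index. It evolves according to

$$x(t+1)=f(x(t),u(t),d(t)),\qquad d=(w,v)\in\mathbb D=\mathbb W\times\mathbb V, \tag{1}$$

subject to $x\in\mathbb X$ and $u\in\mathbb U$. Here $w$ is a disturbance and $v$ is a parametric uncertainty. The set $\mathbb X$ is closed and contains the origin. The sets $\mathbb U,\mathbb W,\mathbb V$ are compact, and the last two are neighborhoods of the origin. The map $f$ is differentiable with $f(0,0,0)=0$. Let $\bar d=\max_{d\in\mathbb D}\|d\|$.

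**Assumption 1.** There are $\nu,\xi\ge0$ such that, for all $x,y\in\mathbb X$, $u\in\mathbb U$ and $d,d'\in\mathbb D$,

$$\|f(x,u,d)-f(y,u,d)\|\le\nu\|x-y\|,\qquad \|f(x,u,d)-f(x,u,d')\|\le\xi\|d-d'\|.$$

We abbreviate $S_m=1+\nu+\dots+\nu^{m-1}$, with $S_0=0$.

**Assumption 2.** The triggering instants $0=t_0<t_1<\cdots$ satisfy $t_{k+1}-t_k\le\bar H$, where $\bar H\le N$. Messages arrive in order and with bounded delay.

**Definition 1.** The closed loop is *ISpS at triggering instants* if there are $\beta\in\mathcal{KL}$, $\gamma\in\mathcal K$ and $c\ge0$ such that every closed-loop solution satisfies

$$\|x(t_k)\|\le\beta(\|x(0)\|,k)+\gamma\big(\sup\nolimits_t\|w(t)\|\big)+c. \tag{2}$$

### B. Problem formulation

The terminal set is $\Omega=\{x\in\mathbb X:\|x\|_P\le\rho\}$, with $P$ positive definite. It lies in the ball about the origin of radius $r=\rho/\underline\lambda(P^{1/2})$.

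Theorem 1 of [1] supposes Assumptions 1–3 and the initial feasibility of the problem $\mathcal P$ of Section III. It asserts ISpS at triggering instants, and it asserts recursive feasibility provided that

$$\Delta\ge\max\{r,\ 2\xi\bar d\,\nu^{N-1-\bar H}S_{q+1}\}. \tag{3}$$

In [1], the integer $q\in[\bar H,2\bar H]$ depends on an auxiliary time. We take the most demanding value, $q=2\bar H$. Our objective is to decide both assertions by elementary arguments.

### C. Asynchronous communication with time-varying delays

At $t_k$ the agent computes a predicted trajectory $x^*(\cdot|t_k)$ and broadcasts it, padded with zeros. We index the broadcast by absolute time:

$$z_k(t)=\begin{cases}x^*(t-t_k|t_k),& t_k\le t<t_k+N,\\ 0,& t\ge t_k+N.\end{cases} \tag{4}$$

In particular, $z_k(t_k)=x(t_k)$.

Let $\hat x_j$ be the most recent prediction received from neighbor $j$; it is taken to be zero at $t_0$. The stage and terminal costs are

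$$L(x,\hat x,u)=\|x\|_Q^2+\|u\|_R^2+\sum_j\|x-\hat x_j\|_{Q_j}^2,\qquad F(x)=\|x\|_P^2,$$

with $Q,Q_j$ positive semidefinite and $R$ positive definite. The neighbors and the delays affect $\mathcal P$ only through $L$.

**Assumption 3.** There is a law $\kappa:\Omega\to\mathbb U$ such that $f(x,\kappa(x),d)\in\Omega$ for all $x\in\Omega$ and $d\in\mathbb D$. Moreover, for some $\sigma\in\mathcal K$ and $c_4\ge0$, these $x$ and $d$ satisfy

$$F(f(x,\kappa(x),d))-F(x)\le-L(x,0,\kappa(x))+\sigma(\|w\|)+c_4.$$

Our proofs use only the invariance of $\Omega$ from this assumption.

## III. Self-triggered Min-max DMPC

This section restates the scheme of [1], with its dynamic programming recursion unrolled.

### A. Min-max DMPC optimization problem

A *plan with interval $H$* at $t_k$ is a sequence $(\mu_0,\dots,\mu_{N-1})$ of $\mathbb U$-valued feedback laws, the first $H$ of which are constant. Its *trajectories* are the solutions of

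$$y(t_k)=x(t_k),\qquad y(t+1)=f\big(y(t),\mu_{t-t_k}(y(t)),d(t)\big),\qquad d(t)\in\mathbb D.$$

The plan is *admissible* if all its trajectories satisfy

$$y(t)\in\mathbb X\quad(t_k\le t<t_k+N),\qquad y(t_k+N)\in\Omega. \tag{5}$$

In [1], this requirement is expressed through the robustly stabilizable sets of $\Omega$.

Problem $\mathcal P$ minimizes, over admissible plans, the worst case of

$$\frac1\hbar\sum_{s=0}^{H-1}L_s+\sum_{s=H}^{N-1}L_s+F(y(t_k+N)),$$

where $L_s$ is the cost at stage $s$ and $\hbar>1$. The prediction $x^*(\cdot|t_k)$ is the resulting worst-case trajectory. For $k\ge1$, the problem also includes the *consistency constraint*

$$\|y(t)-z_{k-1}(t)\|\le\Delta,\qquad t_k\le t<t_k+N. \tag{6}$$

**Remark 1.** Constraint (6) has two possible readings, and we treat both.

- **(R)** It must hold for every trajectory of the plan. The recursion in [1, (6)] suggests this reading.
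- **(S)** It must hold for a single trajectory of the plan, the one that is broadcast. The feasibility proof in [1] likewise checks a single trajectory.

In either case, $z_k$ satisfies (6).

### B. Distributed self-triggered scheduler

Let $V^H$ be the optimal value of $\mathcal P$ with interval $H$, with $V^H=\infty$ if the problem is infeasible. The scheduler sets

$$H_k=\max\{H\in\{1,\dots,\bar H\}:V^H\le V^1\},\qquad t_{k+1}=t_k+H_k. \tag{7}$$

We call $\mathcal P$ *feasible at $t_k$* if it is feasible for $H=1$. The problem selected by (7) is then feasible as well.

### C. Self-triggered asynchronous min-max DMPC algorithm

At each $t_k$, the agent measures its state, finds $H_k$ and the corresponding plan, broadcasts $z_k$, and applies the first $H_k$ inputs of the plan. As in [1], a feasible problem is understood to return a solution. Section IV does not use the optimality of that solution.

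## IV. Theoretical Analysis

Assumption 1 remains true when $\nu$ is increased, so we take $\nu\ge1$ throughout this section. The following assumption is needed for feasibility only.

**Assumption 4.** There is $\omega\ge0$ such that each law $\mu_s$ of each plan returned by the algorithm satisfies

$$\|f(x,\mu_s(x),d)-f(y,\mu_s(y),d)\|\le\nu\|x-y\|+\omega \tag{8}$$

for all $d\in\mathbb D$ and all states $x,y$ that the plan can reach at stage $s$.

**Remark 2.** By Assumption 1, *every* feedback law satisfies (8) with

$$\omega=\sup\{\|f(x,u,d)-f(x,u',d)\|:\ x\in\mathbb X,\ u,u'\in\mathbb U,\ d\in\mathbb D\},$$

provided that this supremum is finite. It is finite if the input enters additively. It is also finite if $\mathbb X$ is compact, which the stability proof in [1] assumes. The proof of [1, Lemma 2] uses (8) with $\omega=0$, but this does not follow from Assumption 1.

Define

$$\Gamma_m=\omega S_{N-1}+2\xi\bar d\,\nu^{N-1-m}S_m. \tag{9}$$

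**Lemma 1.** *Suppose that Assumptions 1 and 4 hold. Let $y,y'$ be trajectories of the plan returned at $t_k$ whose uncertainties agree at all stages $s$ with $m\le s\le N-2$. Then $\|y(t)-y'(t)\|\le\Gamma_m$ for $t_k\le t<t_k+N$.*

*Proof.* Let $e_s=\|y(t_k+s)-y'(t_k+s)\|$, and let $d_s,d'_s$ be the uncertainties at stage $s$. Then $e_0=0$ and

$$e_{s+1}\le\nu e_s+\omega+\xi\|d_s-d'_s\|,\qquad 0\le s\le N-2.$$

The last term is at most $2\xi\bar d$ for $s<m$ and is zero otherwise. Since $\nu\ge1$, every $s\le N-1$ satisfies

$$e_s\le\omega\sum_{j=0}^{N-2}\nu^{N-2-j}+2\xi\bar d\sum_{j=0}^{m-1}\nu^{N-2-j}=\Gamma_m.\qquad\blacksquare$$

**Theorem 1.** *Suppose that Assumptions 1–3 hold, with $\nu\ge1$, and that $\mathcal P$ is feasible at $t_0$.*

*1) Let $m=\bar H$ under (S) and $m=N-1$ under (R). If Assumption 4 holds and*

$$\Delta\ge\max\{r,\Gamma_m\}, \tag{10}$$

*then $\mathcal P$ is feasible at every $t_k$.*

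*2) Under either reading, for any $\Delta\ge0$ and without Assumption 4, the bound*

$$\|x(t_k)-z_0(t_k)\|\le N\Delta \tag{11}$$

*holds whenever $\mathcal P$ is feasible at $t_0,\dots,t_k$. Hence, for as long as $\mathcal P$ remains feasible, the closed loop is ISpS at triggering instants, and $\|x(t_k)\|\le N\Delta$ when $t_k\ge N$.*

*Proof.* **Feasibility:** Let $(\mu_0,\dots,\mu_{N-1})$ be the plan returned at $t_k$, and let $H=H_k$. At $t_{k+1}$, consider the candidate

$$(\mu_H,\dots,\mu_{N-1},\underbrace{\kappa,\dots,\kappa}_{H}).$$

Replace its first law by the value of that law at $x(t_{k+1})$, so that it is a plan with interval $1$.

Take any trajectory $y$ of the candidate and prefix it with the actual states from $t_k$ to $t_{k+1}$. Up to time $t_k+N$, the result is a trajectory of the old plan. It therefore stays in $\mathbb X$ and lies in $\Omega$ at time $t_k+N$, after which $\kappa$ keeps it in $\Omega$. Thus the candidate is admissible.

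It remains to check (6). For $t\ge t_k+N$, we have $\|y(t)-z_k(t)\|=\|y(t)\|\le r\le\Delta$. For $t<t_k+N$, both $y$ and $z_k$ follow the old plan, so Lemma 1 applies.

- Under (R), its hypothesis is vacuous for $m=N-1$, so it covers every $y$.
- Under (S), choose $y$ to be driven from $t_{k+1}$ on by the uncertainties that generated $z_k$. The two uncertainty sequences then differ only at stages $s<H\le\bar H=m$.

In both cases $\|y(t)-z_k(t)\|\le\Gamma_m\le\Delta$. Hence $\mathcal P$ is feasible at $t_{k+1}$, and part 1) follows by induction.

**Stability:** Since $x(t_k)=z_k(t_k)$,

$$x(t_k)-z_0(t_k)=\sum_{l=1}^{k}\big[z_l(t_k)-z_{l-1}(t_k)\big]. \tag{12}$$

If $t_l\le t_k-N$, both terms in the $l$th bracket vanish by (4). Otherwise, the bracket has norm at most $\Delta$ by (6). At most $N$ triggering instants lie in $(t_k-N,t_k]$, which proves (11).

To obtain (2), let $a=\max_{u\in\mathbb U,\,d\in\mathbb D}\|f(0,u,d)\|$. Assumption 1 gives $\|f(x,u,d)\|\le\nu\|x\|+a$ on $\mathbb X$. Therefore $\|z_0(t)\|\le\nu^N\|x(0)\|+aS_N$ for $t<N$, while $z_0(t)=0$ for $t\ge N$. Since $t_k\ge k$, (11) yields

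$$\|x(t_k)\|\le(2\nu)^N2^{-k}\|x(0)\|+aS_N+N\Delta .$$

This is (2), with any $\gamma\in\mathcal K$. The constants do not depend on the initial state, the uncertainties, the neighbors or the delays. $\blacksquare$

**Remark 3.** Suppose that $\nu\ge1$ and $\omega=0$, as the proof of [1, Lemma 2] implicitly does. Under (S), the original condition (3) implies (10), because $S_{\bar H}\le S_{q+1}$. Under (R), it does so whenever $N\le2\bar H+2$, because then $S_{N-1}\le\nu^{N-1-\bar H}S_{2\bar H+1}$. In these cases, Theorem 1 gives both conclusions of [1, Theorem 1] with the original bound on $\Delta$.

**Remark 4.** The stability proof needs neither compactness of $\mathbb X$ nor positive definiteness of $Q$, both of which are used in [1]. If a Lyapunov function is wanted, take $W_k=\sum_{t\ge t_k}\|z_k(t)\|$. The growth bound on $f$ and constraint (6) give

$$\|x(t_k)\|\le W_k\le S_N\|x(t_k)\|+NaS_N,\qquad W_{k+1}-W_k\le-\|x(t_k)\|+N\Delta .$$

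These are the ISpS Lyapunov inequalities of [1, Lemma 1]. We make no claim that the optimal cost is a Lyapunov function, or that the radius $N\Delta$ is tight.

## V. Numerical Examples

The examples below are exact and need no simulation. Each consists of two identical agents that are neighbors of one another, with unit delays, $\bar H=1$ and $\mathbb W=\mathbb V=[-1,1]$. Thus $\bar d=\sqrt2$.

**Proposition 1.** *For every $\Delta\ge0$, there is a linear MAS with compact polytopic $\mathbb X$ and $\mathbb U$, and with $\nu=\xi=1$ and $N=r=3$, such that:*

- *Assumptions 1–3 hold and $\mathcal P$ is feasible at $t_0$;*
- *for some disturbance, $\mathcal P$ is infeasible at $t_1$ under both (R) and (S).*

For these constants, (3) reads $\Delta\ge6\sqrt2$. The choice $\Delta=9$ therefore refutes part 1) of [1, Theorem 1]. Moreover, no lower bound on $\Delta$ that depends only on the constants in (3) can be sufficient.

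*Proof.* Fix $K>\max\{10,\Delta\}$. For $x=(x_1,x_2,x_3,x_4)$, let

$$f(x,u,d)=(w,x_1,x_2,u),\qquad \mathbb U=[-K,K],$$

$$\mathbb X=\{x:\ \|x\|_\infty\le K,\ \ |x_4-Kx_2|\le K(10-x_3)\}.$$

Take $x(0)=(10,0,0,0)$, $P=\operatorname{diag}(4,2,1,1)$, $\rho=3$, $\kappa=0$, $Q=Q_j=I/2$ and $R=1$.

*The assumptions hold.* Assumption 1 holds with $\nu=\xi=1$, and Assumption 2 is immediate. If $\|x\|_P\le3$, then $\|x\|\le3$, so

$$|x_4-Kx_2|\le3+3K\le7K\le K(10-x_3).$$

Thus $\Omega$ is the whole ellipsoid $\|x\|_P\le3$. On this set,

$$F(f(x,0,d))=4w^2+2x_1^2+x_2^2\le4+\tfrac12F(x)<9,$$

$$F(f(x,0,d))-F(x)\le4w^2-\|x\|^2=4w^2-L(x,0,0).$$

Hence Assumption 3 holds, with $\sigma(s)=4s^2$ and $c_4=0$.

*The problem is feasible at $t_0$.* The plan $\mu_0=0$, $\mu_1(x)=Kx_1$, $\mu_2=0$ has the trajectories

$$(10,0,0,0)\to(w_0,10,0,0)\to(w_1,w_0,10,Kw_0)\to(w_2,w_1,w_0,0).$$

Its inputs lie in $\mathbb U$ and its states lie in $\mathbb X$. The last state satisfies $\|x\|_P^2\le7$, so the plan is admissible.

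*The problem can be infeasible at $t_1=1$.* Whatever the inputs, a solution starting from $x(0)$ has $x_3(2)=10$ and $x_2(2)=w(0)$. The constraint $x(2)\in\mathbb X$ then forces

$$x_4(2)=Kw(0). \tag{13}$$

Let $w^*\in[-1,1]$ be the first disturbance along $z_0$. Choose the actual disturbance $w(0)\in\{-1,1\}$ so that $|w(0)-w^*|\ge1$. Equation (13) applies to $z_0$, with $w^*$ in place of $w(0)$. It also applies to every trajectory $y$ of every admissible plan at $t_1$. Therefore

$$\|y(2)-z_0(2)\|\ge K|w(0)-w^*|\ge K>\Delta,$$

and no such trajectory satisfies (6). $\blacksquare$

**Remark 5.** Proposition 1 shows that the term in $\omega$ cannot be dropped from (9). Two scalar examples show that the other restrictions in Remark 3 cannot be dropped either. In both, the input has no effect, so $\omega=0$. We take $\mathbb X=\mathbb R$, $\xi=1$ and unit weights. The inequality in Assumption 3 holds for large $c_4$, since $\Omega$ is compact.

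*(a) The restriction $\nu\ge1$.* Let $x^+=w$, $x(0)=0$, $\Omega=[-1,1]$, $N=3$ and $\nu=1/10$. Then $\Delta=1$ satisfies (3). The worst case at $t_0$ has $z_0(1)=\pm1$. The opposite actual disturbance gives $|x(1)-z_0(1)|=2$, which violates (6) under both readings.

*(b) A restriction on $N$ under (R).* Let $x^+=g(x)+w$, where

$$g(x)=\begin{cases}0,&x\le1,\\ (x-1)^2/4,&1\le x\le3,\\ x-2,&x\ge3.\end{cases}$$

Take $\nu=1$, $\Omega=[-2,2]$, $x(0)=100$ and $N=100$. Then $\Delta=9$ satisfies (3). A state above $3$ falls by at least $1$ per step, and a state at most $3$ is mapped into $\Omega$. Hence $\Omega$ is invariant and $\mathcal P$ is feasible at $t_0$. The predictions made at $t_1$ for time $11$ fill an interval of length $20$. One of them is at distance at least $10$ from $z_0(11)$, so (6) fails under (R).

## VI. Conclusion

In the scheme of [1], the consistency constraint and the zero padding of the broadcasts already give practical stability for as long as the local problems are feasible. The proof is the single identity (12). Recursive feasibility does not follow from the original condition (3), because the trajectories of a feedback plan can spread farther than the open-loop Lipschitz constants allow. It does hold under Assumption 4 and condition (10). A natural next step is to constrain this spread within the optimization, so that a smaller $\Delta$ can be used.
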